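\documentclass[aps,pre,onecolumn,12pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sech}{\operatorname{sech}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Exact aging of synchronous and asynchronous Monte Carlo dynamics\\
in weakly loaded Hopfield models with a thin spectral edge:\\ one scaling limit and two clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kabashima has argued that, in Ising spin glasses with rotationally invariant couplings, synchronous Monte Carlo (SyncMC) and asynchronous Metropolis--Hastings (MH) dynamics visit the same states on slow time scales. We prove this, and solve the aging regime exactly, for one family of such couplings. The coupling matrix is $J=X\Lambda X^\top$, where $X$ has $\alpha N$ Gaussian columns and the law of the weights $\lambda\in[0,1]$ gives mass of order $x^b$ to $[1-x,1]$, with $b>2$. The result holds on any bounded range of inverse temperatures $1<\beta\le\beta_0$, provided the load $\alpha>0$ is fixed and small enough. The initial state is random, and $N\to\infty$ is taken before long times. The local magnetization converges to $\tanh\beta z(t/t_0)$, where $z$ is an explicit Gaussian process that does not depend on the update rule. The rule enters only through the constant $t_0$, which is $\beta$ times the area under the fast relaxation above its plateau. For both dynamics the plateau is $1-1/\beta$, and the fluctuation--dissipation ratio below it is zero. Separation of time scales is derived rather than assumed. The Sherrington--Kirkpatrick and random orthogonal models lie outside this family.
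\end{abstract}

\maketitle

\section{Introduction}

Two Monte Carlo algorithms with the same stationary distribution agree in equilibrium. A glass does not reach equilibrium, and no general principle forces the two to age in the same way. Kabashima~\cite{K} examined this question for Ising spins with rotationally invariant couplings. He compared asynchronous MH dynamics with SyncMC~\cite{K2}, which refreshes all spins at once through Gaussian auxiliary fields. From dynamical mean-field theory (DMFT) and simulations he concluded that the update rule affects only the clock. His argument assumes that time scales separate and that the fluctuation--dissipation theorem (FDT) holds on the fastest one. It leads to equations that are invariant under reparametrization of time, so the relation between the two clocks had to be measured numerically.

The theory of mean-field aging is due to Cugliandolo and Kurchan~\cite{CK}. For the spherical model with pair interactions, the scaling function was computed by Cugliandolo and Dean~\cite{CD}, and aging was proved by Ben Arous, Dembo and Guionnet~\cite{BDG}. That solution uses the fact that the Langevin equation is linear apart from one scalar constraint. For Ising spins, mean-field limits have been proved on bounded time intervals~\cite{Grunwald,Dandi}. For rotationally invariant couplings, the long-time analysis of Ref.~\cite{Fan} concerns Langevin dynamics and assumes rapid mixing. Other rigorous results concern times that diverge with $N$, such as activated aging~\cite{BBC,Gayrard} and the critical quench of the Sherrington--Kirkpatrick (SK) model~\cite{OAI}. We know of no earlier derivation of an aging scaling function for Ising spins with couplings of extensive rank, with $N\to\infty$ taken first, that is mathematically rigorous.

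In this paper we give one for Hopfield models with Gaussian patterns of unequal weights, which form a rotationally invariant ensemble. We assume that the law of the weights has a thin upper edge, with exponent $b>2$, that $1<\beta\le\beta_0$, and that the load $\alpha$ is small. The load is held fixed as time tends to infinity. Under these assumptions we prove the following.
\begin{enumerate}
\item Both dynamics have a stationary fast regime, which obeys the FDT and ends at the plateau $q=1-1/\beta$.
\item On slow time scales, all single-site multi-time correlations are those of an explicit process common to the two dynamics. For a power-law edge, $C(t,s)$ becomes a strictly increasing function of $[2\sqrt{ts}/(t+s)]^b$.
\item The clocks differ asymptotically by a constant factor $t_0^{\rm S}/t_0^{\rm MH}$. Each $t_0$ is given by a Green--Kubo formula, which we evaluate as $\alpha\to0$.
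\item The two limiting fluctuation--dissipation plots coincide.
\end{enumerate}

The proof rests on the observation that the response function is nonnegative in this ensemble. Once normalized by the amplitude of the strongest pattern, it is the transition kernel of a Markov chain that runs backward in time. The aging function then follows from the law of large numbers for this chain, and $t_0$ is its mean step.

Section~\ref{sec:model} defines the model and states the theorem. Section~\ref{sec:eff} describes the effective process, and Sec.~\ref{sec:chain} constructs the backward chain. Sections~\ref{sec:fast} and \ref{sec:slow} treat the fast and slow time scales. Section~\ref{sec:disc} discusses the scope of the result. The two inputs from finite $N$ are proved in the appendices.

\section{Model and dynamics}
\label{sec:model}

\subsection{Model}

Let $X$ be an $N\times\lfloor\alpha N\rfloor$ matrix of independent centered Gaussians of variance $1/N$, with $0<\alpha\le1$. Let $\Lambda$ be diagonal, with independent entries $\lambda_\mu$ of law $\nu$ on $[0,1]$. The energy of $\bm\sigma\in\{\pm1\}^N$ is
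\begin{equation}
H(\bm\sigma)=-\frac12\sum_{i\ne j}J_{ij}\sigma_i\sigma_j,\qquad J=X\Lambda X^\top .
\end{equation}
We assume that, for some $b>2$,
\begin{equation}
\nu([1-x,1])\asymp x^b\qquad(0<x\le1).
\label{eq:edge}
\end{equation}
The symbols $\asymp$ and $\lesssim$ denote bounds up to constant factors that do not depend on time or on the running index. For real $n\ge0$ put
\begin{equation}
\kappa_n=\alpha\int\lambda^n\,\nu(d\lambda)\asymp\alpha(1+n)^{-b},\qquad
\RR(z)=\sum_{n\ge0}\kappa_{n+1}z^n .
\end{equation}
At positive integers these are the free cumulants of the limiting spectrum of $J$, and $\RR$ is its R-transform. Since $b>2$, $\RR'(1)$ is finite and proportional to $\alpha$.

\subsection{The two dynamics}

Both dynamics start from independent fair spins. In asynchronous MH, spin $i$ flips at rate $W(\sigma_ih_i)$, where $W(x)=\min(1,e^{-2\beta x})$ and $h_i=\sum_{j\ne i}J_{ij}\sigma_j$. Time is continuous, and its unit is one sweep.

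SyncMC has a diagonal shift $c\ge0$, and time is an integer. Given $\bm\sigma(t)$, it draws a Gaussian vector $\bm x(t)$ with mean $(J+cI)\bm\sigma(t)$ and covariance $(J+cI)/\beta$. It then draws the spins $\sigma_i(t+1)$ independently, with means $\tanh\beta x_i(t)$. For SyncMC, every integral $\int_s^t dr$ below means a sum over $s\le r<t$.

\subsection{Observables and main result}

With $\E$ denoting the average over the dynamics at fixed couplings, define
\begin{align}
C(t_1,\dots,t_k)&=\lim_{N\to\infty}\frac1N\sum_i\E\,\sigma_i(t_1)\cdots\sigma_i(t_k),\nonumber\\
\chi(t,s)&=\lim_{N\to\infty}\frac1N\sum_i\frac{\partial\,\E\sigma_i(t)}{\partial\theta_i}\Big|_{\theta=0},\label{eq:obs}\\
Q(t,x)&=\lim_{N\to\infty}\frac1N\sum_\mu\lambda_\mu^x\,\E\big(X^\top\bm\sigma(t)\big)_\mu^2 .\nonumber
\end{align}
Here the field $\theta_i$ is added to $h_i$, or to $x_i$, during $[s,t)$. The limits exist in probability by Proposition~\ref{prop:dmft}. For large $x$, $Q(t,x)$ measures the weight that the configuration puts on the strongest patterns.

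We now define the scaling limit, for $\beta>1$ and $\beta^2\RR'(1)<1$. Define $q$, $v$ and $a>0$ by
\begin{equation}
q=1-\frac1\beta,\qquad \E\tanh^2(\beta\sqrt v\,\zeta)=q,\qquad a^2=v-q\,\RR'(1),
\label{eq:static}
\end{equation}
where $\zeta$ is a standard Gaussian. The last expression is positive because $q\le\beta^2v$. Let $\Psi(V)=\E\tanh\beta z\tanh\beta z'$ for centered Gaussians $z,z'$ of variance $v$ and covariance $V$. For $t,s>0$ let $V(t,s)\in[0,v]$ solve
\begin{equation}
V=a^2\varrho(t,s)+\RR'(1)\,\Psi(V),\qquad \varrho(t,s)=\frac{\kappa_{t+s}}{\sqrt{\kappa_{2t}\kappa_{2s}}}.
\label{eq:V}
\end{equation}
Since $0\le\Psi'\le\beta^2$, the solution is unique and is obtained by iteration from $V=0$. The kernel $\varrho$ is positive semidefinite, and $\Psi$ is a power series with nonnegative coefficients. Hence $V$ is positive semidefinite, with $V(t,t)=v$. Let $z(t)$ be the centered Gaussian process with covariance $V$. None of these objects involves the update rule.

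\begin{theorem}
\label{thm}
Assume Eq.~\eqref{eq:edge} with $b>2$, and fix $\beta_0>1$ and $c\ge0$. There is $\alpha_0=\alpha_0(\nu,\beta_0,c)>0$ such that the following holds for asynchronous MH and for SyncMC whenever $0<\alpha\le\alpha_0$ and $1<\beta\le\beta_0$.
\begin{enumerate}
\item[(i)] The limit $C_F(\tau)=\lim_{t\to\infty}C(t+\tau,t)$ exists and decreases to $q$. The constant
\begin{equation}
t_0=\beta\int_0^\infty[C_F(\tau)-q]\,d\tau
\label{eq:t0}
\end{equation}
is positive and finite.
\item[(ii)] If $t_1\to\infty$ and $t_{j+1}-t_j\to\infty$ for each $j<k$, then
\begin{equation}
C(t_1,\dots,t_k)-\E\prod_{j=1}^k\tanh\beta z(t_j/t_0)\longrightarrow0 .
\end{equation}
\item[(iii)] As $s\to\infty$, uniformly in $t\ge s$,
\begin{equation}
\chi(t,s)-\beta\big[1-\max\{C(t,s),q\}\big]\longrightarrow0 .
\end{equation}
\item[(iv)] As $t,x\to\infty$, $\;Q(t,x)-a^2\kappa_{2t/t_0+x}/\kappa_{2t/t_0}\to0$.
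\item[(v)] As $\alpha\to0$ at fixed $\beta$, $\;t_0\to\beta\,\E[\sech^2(\beta z)/\omega(z)]$, where $z=\sqrt v\,\zeta$. For MH, $\omega(z)=1+e^{-2\beta|z|}$. For SyncMC,
\begin{equation*}
\omega(z)=1-\tfrac12\E_{\zeta'}\big[\tanh(\beta z+\beta c+\sqrt{\beta c}\,\zeta')-\tanh(\beta z-\beta c+\sqrt{\beta c}\,\zeta')\big],
\end{equation*}
with $\zeta'$ another standard Gaussian.
\end{enumerate}
\end{theorem}

If $\nu([1-x,1])/x^b$ converges as $x\to0$, then $n^b\kappa_n$ converges, and for fixed $r>1$ and $x>0$,
\begin{equation}
\varrho(rs,s)\to\Big(\frac{2\sqrt r}{1+r}\Big)^{b},\qquad Q(t,xt)\to a^2\Big(1+\frac{t_0x}{2}\Big)^{-b}.
\end{equation}
Thus $C(rs,s)$ tends to a function of $r$ that decreases from $q$ to $0$ and is the same for both dynamics. The clock can be read from the one-time quantity $Q$: one MH sweep is asymptotically worth $t_0^{\rm S}/t_0^{\rm MH}$ SyncMC steps.

\section{Effective single-spin process}
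\label{sec:eff}

\subsection{The equations}

Let $\epsilon=0$ for MH and $\epsilon=1$ for SyncMC. The response $G(t,ds)$ is a measure on $[0,t)$, and $(Gf)(t)=\int G(t,ds)f(s)$. Let $\xi$ be a centered Gaussian process with covariance $C(t,s)$, and let $\zeta(t),\zeta'(t)$ be independent standard Gaussians. A pattern of weight $\lambda$ is described by
\begin{equation}
y_\lambda=\eta_\lambda+\lambda Gy_\lambda=\sum_{n\ge0}\lambda^nG^n\eta_\lambda,\qquad
\eta_\lambda=\lambda\xi+\epsilon\sqrt{\lambda/\beta}\,\zeta .
\label{eq:mode}
\end{equation}
We view $y(t)=(y_\lambda(t))_\lambda$ as a vector with inner product $\langle y,y'\rangle=\alpha\int\nu(d\lambda)\,\E y_\lambda y'_\lambda$. In this norm $\|\lambda^n\|^2=\kappa_{2n}$. Note that $\E\eta_\lambda(t)^2\le2$.

The spin starts from a fair sign and feels the field
\begin{equation}
h=\phi+\Gamma\sigma,\qquad \Gamma=\sum_{n\ge1}\kappa_{n+1}G^n .
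\label{eq:site}
\end{equation}
Here $\phi$ is a centered Gaussian process with covariance $\Sigma(t,s)=\langle y(t),y(s)\rangle$, independent of $\sigma(0)$ and of the randomness used for the updates. For MH the spin flips at rate $W(\sigma h)$. For SyncMC, $\sigma(t+1)$ has mean $\tanh\beta x(t)$, where $x=h+(c+\kappa_1)\sigma+\sqrt{c/\beta}\,\zeta'$.

Self-consistency means that $C(t,s)=\E\sigma(t)\sigma(s)$ and that $G$ is the linear response of $\E\sigma$ to a field added to $h$. The latter condition reads
\begin{equation}
\chi(t,s)=G(t,[s,t))=\E[\sigma(t)\cM(s,t)],\qquad \E\cM(s,t)^2\le4\beta^2(t-s),
\label{eq:score}
\end{equation}
where $\cM$ is the score. For SyncMC, $\cM=\beta\sum_{s\le r<t}[\sigma(r+1)-\tanh\beta x(r)]$. For MH, $\cM$ is the integral of $\partial_h\log W(\sigma h)$ against the compensated counting process of flips. These are the DMFT equations of Ref.~\cite{K} for our R-transform.

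\begin{proposition}
\label{prop:dmft}
The limits in Eq.~\eqref{eq:obs} exist in probability and are given by a solution of Eqs.~\eqref{eq:mode}--\eqref{eq:score} with $G\ge0$. In particular $Q(t,x)=\|\lambda^{x/2}(\xi+Gy)(t)\|^2$. Moreover $\|y(t)\|^2\le5$, and for MH $\|y(t)-y(s)\|^2\le16|t-s|$ and $\PP(h(t)=0)=0$.
\end{proposition}

\begin{proposition}
\label{prop:late}
As $t\to\infty$, the following three differences tend to zero, locally uniformly in $\tau,r\ge0$:
\begin{gather*}
\chi(t+\tau,t)-\beta[1-C(t+\tau,t)],\\
C(t+r+\tau,t+r)-C(t+\tau,t),\qquad \|y(t+r)\|-\|y(t)\| .
\end{gather*}
\end{proposition}

These are proved in Appendices~\ref{app:limit} and \ref{app:entropy}. They concern bounded time differences only. The work that remains is to control the memory of the distant past.

\subsection{Elementary bounds}

Constants called $\gamma,L,L_1,L_2$ depend only on $\nu,\beta_0,c$. In particular they do not depend on $\alpha$.

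\paragraph{Coupling.}
Drive two spins by adapted fields $h,h'$ with the same randomness. For MH we use separate marked Poisson clocks for upward and downward flips. For SyncMC we use the same $\zeta'$ and one uniform variable per step. This coupling preserves $\sigma\ge\sigma'$ as long as $h\ge h'$. It also gives
\begin{equation}
\E|\sigma(t)-\sigma'(t)|\le e^{-\gamma(t-s)}\E|\sigma(s)-\sigma'(s)|+\int_s^tK(t-r)\,\E|h(r)-h'(r)|\,dr,
\label{eq:couple}
\end{equation}
with $K(\tau)=Le^{-\gamma\tau}$. For MH, equal spins separate at rate at most $2\beta|h-h'|$, and unequal spins merge at rate at least $1-2\beta|h-h'|$. For SyncMC, the probability of the value $+1$ is Lipschitz in $h$, and it changes by at most $\tanh\beta_0(c+1)<1$ when the previous spin is reversed. The bound also holds conditionally on $\phi$. We use $K$ for the convolution kernel as well, and $|K|$ for its mass.

\paragraph{Response.}
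Since $\Gamma\ge0$, adding a field $\theta\ge0$ raises the whole trajectory. By Eq.~\eqref{eq:couple}, the increase $d$ of the mean satisfies $d\le K(\theta+\Gamma d)$. Hence
\begin{equation}
0\le G\le K+K\Gamma G .
\label{eq:Gbound}
\end{equation}
Comparing the initial values $\pm1$ in the same way gives $C(t,0)\ge0$. For MH, unequal spins merge at rate at most $2$, so
\begin{equation}
G(t+\tau,\cdot)\ge e^{-2\tau}G(t,\cdot),\qquad C(t+\tau,0)\ge e^{-2\tau}C(t,0).
\label{eq:harnack}
\end{equation}

\paragraph{Size of the retarded term.}
Equation~\eqref{eq:mode} gives $(\kappa_1+\Gamma)\xi=\alpha\int\nu(d\lambda)\,\E[y_\lambda|\xi]$. As $\xi$ and $\sigma$ have the same covariance,
\begin{equation}
\|\Gamma\sigma(t)\|_{L^2}\le\sqrt{5\alpha}+\alpha\le4\sqrt\alpha .
\label{eq:small}
\end{equation}
For SyncMC it follows that $\E x(t)^2$ is bounded. After enlarging $L$,
\begin{equation}
G(t+1,\{t\})=\beta\,\E\sech^2\beta x(t)\ge e^{-L}.
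\label{eq:harnackS}
\end{equation}

\section{A Markov chain running backward in time}
\label{sec:chain}

\subsection{Definition}

We measure the amplitude of the strongest pattern by
\begin{equation}
A(t)=\E[y_1(t)\xi(0)],\qquad\text{so that}\qquad A=C(\cdot,0)+GA .
\label{eq:A}
\end{equation}
We have $A(0)=1$. Equations~\eqref{eq:harnack} and \eqref{eq:harnackS} give $A(t+\tau)\ge e^{-L\tau}A(t)$, so $A$ is locally bounded above and below. The kernel
\begin{equation}
P(t,ds)=G(t,ds)\,A(s)/A(t)
\end{equation}
has mass $1-C(t,0)/A(t)$. It defines a chain $t=S_0>S_1>\cdots$ that is killed at $s$ with probability $C(s,0)/A(s)$. We write $\E_t$ and $\PP_t$ for this chain, and count terms after the killing as zero. Then
\begin{equation}
(G^nf)(t)=A(t)\,\E_t\big[f(S_n)/A(S_n)\big].
\label{eq:doob}
\end{equation}

Put $\delta_0=(4\beta_0)^{-2}$. By Eq.~\eqref{eq:score}, $G(t,\cdot)$ gives mass at most $1/2$ to lags below $\delta_0$. By Eq.~\eqref{eq:harnack}, $P(t,\cdot)$ gives them mass at most $3/5$. Therefore \emph{the number of visits of the chain to an interval of unit length has uniformly exponential tails}. In particular, the total number $\mathsf N$ of steps satisfies $\E_t\mathsf N\lesssim1+t$.

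Now $\E[y_\lambda(t)\xi(0)]=A(t)\,\E_t\lambda^{\mathsf N+1}$. Jensen's inequality gives $5\ge\|y(t)\|^2\ge A(t)^2\kappa_{2\E_t\mathsf N+2}$, that is,
\begin{equation}
\hat A(t):=A(t)(1+t)^{-b/2}\lesssim1 .
\label{eq:upper}
\end{equation}

\subsection{Moments of the steps}

Fix $p$ with $b/2<p<b-1$. This is possible exactly when $b>2$.

\begin{lemma}
\label{lem:moment}
If $\alpha_0$ is small enough, there is $T_1<\infty$ such that
\begin{equation}
A(s)\le L_1e^{\gamma(t-s)/2}A(t)\qquad(T_1\le s\le t).
\label{eq:decay}
\end{equation}
Moreover $\sup_t\int(t-s)^pP(t,ds)<\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1. For each $\delta>0$ there are $\ell$ and $\alpha_0$, depending only on $\delta,\nu,\beta_0,c$, such that $\chi(t,t-\ell)\ge1-\delta$ for all large $t$.}

Write $U=\|y\|$. By Proposition~\ref{prop:late}, $U=U(t)+o(1)$ on $[t-\ell,t]$. We choose first a small number $U_0$, then $\ell$ large, then $\alpha_0$ small.

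Suppose $U(t)<U_0$. Compare $\sigma$ with a spin started at $t-\ell$ from an independent fair sign and driven by $h'=0$. That spin has mean zero and is independent of $\sigma(t-\ell)$. By Eqs.~\eqref{eq:couple} and \eqref{eq:small},
\begin{equation*}
|C(t,t-\ell)|\le2e^{-\gamma\ell}+|K|(U_0+4\sqrt\alpha)+o(1).
\end{equation*}
The claim follows from Proposition~\ref{prop:late} and $\beta>1$.

Suppose $U(t)\ge U_0$. Let $\sigma^0$ be the spin driven by $\phi$ alone from the same initial value, with response $0\le G^0\le K$. Then $\E|\sigma-\sigma^0|\le4|K|\sqrt\alpha$. By Gaussian integration by parts, $G\phi(t)$ and $G^0\phi(t)$ are the orthogonal projections of $\sigma(t)$ and $\sigma^0(t)$ on the linear span of $\phi$. Since $\|Gy(t)\|=\|G\phi(t)\|_{L^2}$, Eq.~\eqref{eq:mode} yields
\begin{align*}
U(t)&\le\sqrt{2\alpha}+\|\sigma(t)-\sigma^0(t)\|_{L^2}+(G^0U)(t)\\
&\le L_2(\alpha^{1/4}+e^{-\gamma\ell})+\chi^0(t,t-\ell)\,U(t)+o(1).
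\end{align*}
Thus $\chi^0(t,t-\ell)\ge1-\delta/2$ for our choice of constants.

It remains to compare $\chi^0$ with $\chi$, which we do through Eq.~\eqref{eq:score}. The two spins agree throughout $[t-\ell,t]$ outside an event of probability $O(\ell\sqrt\alpha)$, and their fields differ by $\Gamma\sigma$. The integrands of the score are bounded and Lipschitz in the field, except for a jump at zero in the case of MH. That jump matters at time $r$ only if $|\phi(r)|\le|\Gamma\sigma(r)|$, which has probability $O(\alpha^{1/4}/U_0)$. Hence $|\chi-\chi^0|\le\delta/2$ for small $\alpha$.

\emph{Step 2. Proof of Eq.~\eqref{eq:decay}.}
For a small enough $\delta$ and all $t\ge T_1$, Step 1 gives
\begin{equation*}
\int_{t-\ell}^tG(t,ds)\,e^{\gamma(t-s)/2}\ge1-\delta+\Big(\frac12-\delta\Big)\frac{\gamma\delta_0}2\ge1+\delta .
\end{equation*}
So $\tilde A(t)=e^{\gamma t/2}A(t)$ satisfies $\tilde A(t)\ge(1+\delta)\inf_{[t-\ell,t]}\tilde A$. For $s\ge T_1$, the infimum of $\tilde A$ over $[s,t]$ is therefore at least its infimum over $[s,s+\ell]$. The latter is at least $e^{-L\ell}\tilde A(s)$.

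\emph{Step 3. The moment bound.}
Let $K_A(t,ds)=K(t-s)A(s)\,ds/A(t)$. Equation~\eqref{eq:Gbound} becomes
\begin{equation}
P\le K_A+K_A\sum_{n\ge1}\kappa_{n+1}P^{n+1}.
\label{eq:P}
\end{equation}
By Eq.~\eqref{eq:decay}, $\int[1+(t-s)^p]K_A(t,ds)\le L_2$ for $t\ge T_2$, after enlarging $L_2$. Indeed, the times $s<T_1$ contribute $O(t^pe^{-\gamma t/2})$. Let $B\le T^p$ be the supremum over $t\le T$ of the $p$th moment of a step. The $p$th moment of $n$ steps is at most $n^pB$, so
\begin{equation*}
B\le T_2^p+2^pL_2\sum_{n\ge2}\kappa_n(1+n^pB).
\end{equation*}
Since $p<b-1$, the coefficient of $B$ on the right is at most $1/2$ for small $\alpha$. This bounds $B$ independently of $T$.
\end{proof}

\subsection{Contribution of the distant past}

Let $\mathsf n$ be the first index with $S_{\mathsf n}\le t/2$. The conditional means of the steps are bounded. Burkholder's inequality therefore gives $\delta_1>0$ such that
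\begin{equation*}
\PP_t(\mathsf n\le n)\lesssim n^{\max(1,p/2)}\,t^{-p}\qquad(n\le\delta_1t).
\end{equation*}
We sum over dyadic $n$ and use $\max(1,p/2)<b/2<p<b$. This gives
\begin{equation}
\E_t[\sqrt{\kappa_{2\mathsf n}};\,\mathsf n\le\delta_1t]\lesssim t^{-p},\qquad
\E_t\sqrt{\kappa_{2\mathsf n}}\lesssim t^{-b/2},\qquad \E_t\kappa_{\mathsf n}\lesssim t^{-p}.
\label{eq:jump}
\end{equation}
For $E\subset[0,t/2]$ put $I(E)=\sum_{j\ge0}\sup_{E\cap[j,j+1)}1/A$. Apply Eq.~\eqref{eq:doob}, the Markov property at $\mathsf n$, and the bound on the number of visits. We obtain
\begin{align}
\sum_n\sqrt{\kappa_{2n}}\;G^n(t,E)&\lesssim\hat A(t)\,I(E),\label{eq:old}\\
\Gamma(t,E)&\lesssim t^{b/2-p}\,\hat A(t)\,I(E).\label{eq:oldGamma}
\end{align}
The first bound controls the part of $y$ that originates before time $t/2$,
\begin{equation}
y^{\rm old}_\lambda(t)=\sum_n\lambda^nG^n(1_{[0,t/2]}\eta_\lambda)(t).
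\end{equation}
The second has an extra factor $t^{b/2-p}\to0$. This is why the distant past will survive in the noise $\phi$ and disappear from the retarded term.

\section{The fast time scale}
\label{sec:fast}

\subsection{Local limits}

We do not yet have a lower bound on $\hat A$. Call a sequence $t_n\to\infty$ \emph{admissible} if $\hat A(t_n)\lesssim\inf_{s\le t_n}\hat A(s)$. By Eq.~\eqref{eq:decay}, $t_n+\tau$ is then admissible too, locally uniformly in $\tau\le0$. For $t=t_n$,
\begin{equation}
\hat A(t)\,I([0,t/2])\lesssim\sum_j(1+j)^{-b/2}<\infty,\qquad \sup_{t/2<s\le t}\frac{A(t)}{A(s)}\lesssim1 .
\label{eq:adm}
\end{equation}

The function $C$ is Lipschitz. By Proposition~\ref{prop:late} we may pass to a subsequence along which $C(t_n+\tau,t_n+\tau')\to C_F(\tau-\tau')$. The response, viewed as a measure on the lag, then converges locally to the measure $G_F$ given by
\begin{equation}
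G_F((0,\tau])=\beta[1-C_F(\tau)].
\label{eq:GF}
\end{equation}
As $G\ge0$, $C_F$ decreases to some $q_F$, and $G_F$ has mass $\chi_F=\beta(1-q_F)$.

By Eqs.~\eqref{eq:doob} and \eqref{eq:adm}, the restriction of $G^m(t,\cdot)$ to $(t/2,t]$ is at most a constant times $P^m(t,\cdot)$, uniformly in $m$. This has three consequences.

First, $\chi_F^m$ is bounded in $m$, so $\chi_F\le1$.

Second, by Lemma~\ref{lem:moment} and Eq.~\eqref{eq:oldGamma}, each $G^m$ converges to the convolution power $G_F^m$ with no mass escaping to infinite lags. In the same sense $\Gamma$ converges to $\Gamma_F=\sum_{m\ge1}\kappa_{m+1}G_F^m$.

Third, since $\sum_m\sqrt{\kappa_{2m}}<\infty$, dominated convergence gives, at the times $t_n+\tau$,
\begin{equation}
y=y^F+y^{\rm old}+o(1),\qquad y^F_\lambda=\sum_m\lambda^mG_F^m\eta_\lambda .
\label{eq:split}
\end{equation}
Here $\eta_\lambda$ is extended by zero to negative times. The covariance of $y^F$ converges to $q_F\RR'(\chi_F)+\Sigma_F(\tau-\tau')$, where
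\begin{equation}
\Sigma_F=\sum_{i,j\ge0}G_F^i\check G_F^j\big[\kappa_{i+j+2}(C_F-q_F)+\epsilon\beta^{-1}\kappa_{i+j+1}\mathbf 1\big].
\label{eq:SigmaF}
\end{equation}
Products are convolutions, $\mathbf 1$ is their unit, and a check denotes reflection of time. The function $\Sigma_F$ is a covariance and vanishes at infinity.

\subsection{Local equilibrium}

\begin{lemma}
\label{lem:eq}
Suppose that, along such a subsequence, $\Sigma(t_n+\tau,t_n+\tau')\to v_F+\Sigma_F(\tau-\tau')$ for $\tau,\tau'\le0$. Then $q_F=\E\tanh^2(\beta\sqrt{v_F}\,\zeta)$, and $C_F$ is determined by $v_F$.
\end{lemma}

\begin{proof}
\emph{Forgetting.}
For small $\alpha$ we have $|K||\Gamma_F|\le1/2$. By Eq.~\eqref{eq:couple}, a spin with field $\phi+\Gamma_F\sigma$ then forgets its initial history. Its conditional mean at time $0$ is a functional $\mathsf m(\phi)$ of the input, and
\begin{equation}
|\mathsf m(\phi)-\mathsf m(\phi')|\le(\bar K|\phi-\phi'|)(0),\qquad \bar K=\sum_{j\ge0}(K\Gamma_F)^jK,\quad|\bar K|\le2|K|.
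\label{eq:m}
\end{equation}
The expected number of flips per unit time is at most one, so $\E|(\Gamma-\Gamma_F)\sigma|\to0$ at the times $t_n+\tau$. Equation~\eqref{eq:couple} shows that the true spin is asymptotically equal to this one. The input converges in law to $z+\phi_F$, where $z$ is a constant Gaussian field of variance $v_F$ and $\phi_F$ is independent with covariance $\Sigma_F$. Since $\Sigma_F$ vanishes at infinity,
\begin{equation*}
q_F=\E_z\big[\E_{\phi_F}\mathsf m(z+\phi_F)\big]^2 .
\end{equation*}
We shall prove that
\begin{equation}
\E_{\phi_F}\mathsf m(z+\phi_F)=\tanh\beta z .
\label{eq:tanh}
\end{equation}

\emph{The bath obeys the FDT.}
This step is the identity of Ref.~\cite{K}, written in the time domain. Let $\cN=\Sigma_F+\epsilon c\beta^{-1}\mathbf 1$ be the total noise covariance. Let $\mathcal K=\Gamma_F+\epsilon(c+\kappa_1)\mathbf 1$ be the total self-interaction. Put $e_m=\sum_{i+j=m}G_F^i\check G_F^j$ and $e_{-1}=0$, so that
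\begin{equation*}
e_m=G_Fe_{m-1}+\check G_F^m=\check G_Fe_{m-1}+G_F^m .
\end{equation*}
For MH, Eq.~\eqref{eq:GF} says $-\beta C_F'=G_F-\check G_F$. Inserting this in Eq.~\eqref{eq:SigmaF} gives $-\beta\cN'=\mathcal K-\check{\mathcal K}$. For SyncMC, let $\mathsf z$ be the delay by one step. Then $\beta(\mathsf z-1)C_F=G_F-\mathsf z\check G_F$, and
\begin{equation*}
e_{m-1}(G_F-\mathsf z\check G_F)+(\mathsf z-1)e_m=\mathsf zG_F^m-\check G_F^m .
\end{equation*}
Hence $\beta(\mathsf z-1)\cN=\mathsf z\mathcal K-\check{\mathcal K}$. In both cases,
\begin{equation}
\beta\cN(\tau)=\mathcal K([\tau,\infty))\qquad(\tau\ge0).
\label{eq:bath}
\end{equation}

\emph{Reversibility.}
Fix $z$. Draw $\sigma(0)$ with probability proportional to $e^{\beta z\sigma(0)}$, and set $\sigma(s)=\sigma(0)$ for $s<0$. Let $f$ be the full field, which is $h$ for MH and $x$ for SyncMC. Write $\sigma_-(t)$ and $\sigma_+(t)$ for the spin before and after an update at time $t$, and $d(t)=\sigma_+(t)-\sigma_-(t)$. Summation by parts with Eq.~\eqref{eq:bath} gives
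\begin{equation}
f(t)=z+n(t)+\beta\cN(0)\sigma_-(t)-\beta\sum_{r<t}\cN(t-r)d(r),
\label{eq:forward}
\end{equation}
where $n$ is Gaussian with covariance $\cN$. The same path on $[0,T]$, read backward, corresponds to a noise $\tilde n$ with
\begin{equation*}
f(t)=z+\tilde n(t)+\beta\cN(0)\sigma_+(t)+\beta\sum_{r>t}\cN(t-r)d(r).
\end{equation*}
Thus $n-\tilde n=\beta\sum_r\cN(\cdot-r)d(r)$ is a Cameron--Martin shift. The ratio of the Gaussian weights of $n$ and $\tilde n$ is
\begin{equation*}
\exp\Big[-\frac\beta2\sum_r(n+\tilde n)(r)\,d(r)\Big]=\exp\Big[-\beta\sum_r(f(r)-z)\,d(r)\Big].
\end{equation*}
The other terms cancel, by antisymmetry and because $(\sigma_++\sigma_-)d=0$. For either rule, the forward and backward weights of the spin path in the field $f$ have ratio $\exp[\beta\sum_rf(r)d(r)]$. The initial weights have ratio $\exp[-\beta z\sum_rd(r)]$.

The product of the three ratios is one. So the spin path is invariant in law under reversal of every interval $[0,T]$, and it is therefore stationary. By forgetting, it is the stationary process described above. This proves Eq.~\eqref{eq:tanh}.

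\emph{Uniqueness.}
The value $v_F$ determines $q_F$ and $\chi_F$, and hence $\cN(0)$. For SyncMC, the values of $C_F$ up to lag $\tau$ determine $\cN$ up to lag $\tau+1$. By Eq.~\eqref{eq:forward} they then determine $C_F(\tau+1)$.

For MH, take two solutions, and let $\Delta(\tau)$ be the largest difference of their functions $C_F$ on $[0,\tau]$. On this interval the distribution functions of their measures $G_F^m$ differ by at most $m\beta\Delta(\tau)$. So the difference $\delta\cN$ of their noise covariances obeys $|\delta\cN(\tau)|\le\RR'(1)\Delta(\tau)$ and $\delta\cN(0)=0$.

Interpolate linearly between the two covariances in Eq.~\eqref{eq:forward}, using at first the smooth rates $W_r$ of Appendix~\ref{app:limit}. Gaussian differentiation of the path weight shows that the derivative of $\E\sigma(\tau)\sigma(0)$ is
\begin{equation*}
\E\Big[\sigma(\tau)\sigma(0)\iint_{0<s<t<\tau}\delta\cN(t-s)\,d\cM(t)\,\big(d\cM(s)-\beta\,d\sigma(s)\big)\Big].
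\end{equation*}
Second derivatives of the rate occur only on the diagonal $s=t$, where $\delta\cN$ vanishes. The measures $|d\cM|$ and $|d\sigma|$ are bounded by a constant times the sum of Lebesgue measure and a Poisson process of rate one, uniformly in $r$. Letting $r\to\infty$, we find $\Delta(\tau)\lesssim\tau\int_0^\tau\Delta$. Gronwall's lemma gives $\Delta=0$.
\end{proof}

\subsection{Growth of the amplitude}

\begin{lemma}
\label{lem:growth}
$A(t)\asymp(1+t)^{b/2}$.
\end{lemma}

\begin{proof}
The upper bound is Eq.~\eqref{eq:upper}. If $\inf\hat A=0$, choose $t_n\to\infty$ with $\hat A(t_n)\to0$ and $\hat A(t_n)\le2\inf_{s\le t_n}\hat A(s)$. This sequence is admissible. Dominated convergence in Eq.~\eqref{eq:adm} gives $\hat A(t_n)I([0,t_n/2])\to0$. By Eq.~\eqref{eq:old}, $y^{\rm old}(t_n+\tau)\to0$ for $\tau\le0$.

Lemma~\ref{lem:eq} then applies with $v_F=q_F\RR'(\chi_F)$. It gives $q_F\le\beta^2v_F\le\beta_0^2\RR'(1)q_F$, so $q_F=0$ for small $\alpha$. But then $\chi_F=\beta>1$, which contradicts $\chi_F\le1$.
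\end{proof}

Every sequence $t_n\to\infty$ is now admissible, and we can identify its local limit. We use the Choquet--Deny theorem~\cite{Feller}: if a probability measure $G_F$ has a density, or lives on the integers and charges $1$, then every bounded solution of $f=G_Ff$ is constant. Our $G_F$ has a density for MH because $C_F$ is Lipschitz. It charges $1$ for SyncMC by Eq.~\eqref{eq:harnackS}.

\paragraph{The plateau.}
Since $e^{Lt}A(t)$ increases, $A(t_n+\tau)/A(t_n)$ converges along a subsequence. The limit $f(\tau)$ lies between two positive constants. By Eq.~\eqref{eq:A} and Lemma~\ref{lem:moment}, $f=G_Ff$. This forces $\chi_F=1$, so $q_F=q$, and then $f\equiv1$.

\paragraph{The static part of the noise.}
Both $y$ and $y^F$ are bounded and solve $y=\eta+\lambda G_Fy+o(1)$. Hence $y^{\rm old}=\lambda G_Fy^{\rm old}+o(1)$. Iterating this relation shows that $\|1_{\lambda\le\lambda_0}\,y^{\rm old}\|\to0$ for every $\lambda_0<1$.

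On the other hand, $\|y^F_\lambda(s)\|_{L^2}\le\sqrt2/(1-\lambda)$ for all $s$, and this function belongs to $L^2(\nu)$. So $y^{\rm old}$ is asymptotically orthogonal to every $y^F(s)$. We also get $y^{\rm old}=G_Fy^{\rm old}+o(1)$. By Choquet--Deny, any local limit of the covariance of $y^{\rm old}$ is a constant.

Lemma~\ref{lem:eq} now applies. Since $q_F=q$, it gives $v_F=v$, so that constant is $a^2$. It also shows that $C_F$ does not depend on the subsequence. All these limits therefore hold as $t\to\infty$.

\paragraph{The mean step.}
The law of a step from $t$ converges to $G_F$. By Lemma~\ref{lem:moment}, its mean converges to the mean of $G_F$, which is finite. By Eq.~\eqref{eq:GF}, that mean is the constant $t_0$ of Eq.~\eqref{eq:t0}. This proves Theorem~\ref{thm}(i).

\section{Slow time scales}
\label{sec:slow}

\subsection{The part of the noise inherited from early times}

\begin{lemma}
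\label{lem:cond}
There is a Gaussian variable $Z$, which depends on neither $t$ nor $\lambda$, such that $\|y^{\rm old}(t)-A(t)\lambda^{t/t_0}Z\|\to0$.
\end{lemma}

\begin{proof}
\emph{The source converges.}
Put $\psi(t)=y_1(t)/A(t)=\E_t\sum_n\eta_1(S_n)/A(S_n)$. It is bounded in $L^2$ by Lemma~\ref{lem:growth} and the bound on visits. The terms with $S_n\ge T$ have total size $O(T^{1-b/2})$. The probability of being killed above $T$ obeys the same bound. The probability of jumping across an interval of length $\ell$ is $O(\sum_{j\ge0}(\ell+j)^{-p})=O(\ell^{1-p})$.

Choose $\ell$ so that, for large $T$, the chain from any $t\ge T+\ell$ visits $[T,T+\ell]$ with probability at least $1/2$. For MH, Eq.~\eqref{eq:harnack} and Lemma~\ref{lem:growth} show that the next step from any point of this interval dominates a fixed multiple of $P(T,\cdot)$. For SyncMC, Eq.~\eqref{eq:harnackS} and Lemma~\ref{lem:growth} show that the chain goes on to reach $T$ by unit steps with probability bounded below. Optional stopping gives a fixed $\delta>0$ and probability measures $\pi_{t,T}$ on $[T/2,\infty)$ such that
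\begin{equation*}
\psi(t)=\delta\,(P\psi)(T)+(1-\delta)\int\psi\,d\pi_{t,T}+o(1).
\end{equation*}
The error vanishes as $T\to\infty$, uniformly in $t\ge T+\ell$. Hence $D=\limsup_{t,t'\to\infty}\|\psi(t)-\psi(t')\|_{L^2}$ satisfies $D\le(1-\delta)D$. So $\psi(t)$ converges to a limit $Z$.

\emph{Counting the steps.}
By Eq.~\eqref{eq:doob},
\begin{equation*}
y^{\rm old}_\lambda(t)=A(t)\,\E_t\sum_{n:\,S_n\le t/2}\lambda^n\,\eta_\lambda(S_n)/A(S_n).
\end{equation*}
Keeping only the terms with $S_n\le T$ costs $O(T^{1-b/2})$, by Eq.~\eqref{eq:old}. Discarding the event $\mathsf n\le\delta_1t$ costs $O(t^{b/2-p})$, by Eq.~\eqref{eq:jump}. Each remaining term has norm $O_T(1)$, including the factor $A(t)$. The number of these terms has exponential tails.

For all of them, $n/t\to1/t_0$ in probability. Indeed, the first $n$ steps add up to $t-O(T)$. Their conditional means tend to $t_0$ as the position tends to infinity, and a bounded interval receives a bounded expected number of visits. The martingale part is $o(t)$, by Lemma~\ref{lem:moment} and $\E_t\mathsf N\lesssim t$.

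Finally, $(1-\lambda)\lambda^n\le2\lambda^{n/2}/n$ and $\|\eta_\lambda-\eta_1\|_{L^2}\le2(1-\lambda)$. Therefore
\begin{equation*}
\|\lambda^n\eta_\lambda-\lambda^{t/t_0}\eta_1\|=o(t^{-b/2})\qquad\text{when } n/t\to1/t_0 .
\end{equation*}
We make this replacement by dominated convergence and then let $T\to\infty$. The result is $y^{\rm old}(t)=A(t)\lambda^{t/t_0}\psi(t)+o(1)$.
\end{proof}

We know that $\|y^{\rm old}(t)\|\to a$, and $\langle\lambda^{t},\lambda^{s}\rangle=\kappa_{t+s}$. Lemma~\ref{lem:cond} thus gives
\begin{equation}
\langle y^{\rm old}(t),y^{\rm old}(s)\rangle=a^2\varrho(t/t_0,s/t_0)+o(1)\qquad(t,s\to\infty).
\label{eq:oldcov}
\end{equation}
The variable $Z$, which records the transient and depends on the update rule, has dropped out.

\subsection{Completion of the proof of Theorem~\ref{thm}}

\paragraph{Correlations.}
Let $s_n\to\infty$ and $t_n-s_n\to\infty$. Along a subsequence, $\varrho(t_n/t_0,s_n/t_0)\to\varrho$, and $C(t_n+\tau,s_n+\tau')$ converges to a function $C^\times(\tau,\tau')$. By Eqs.~\eqref{eq:split} and \eqref{eq:oldcov}, the corresponding limit of $\Sigma$ is
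\begin{equation*}
\Sigma^\times=a^2\varrho+\sum_{i,j\ge0}\kappa_{i+j+2}\,(G_F^i\otimes G_F^j)\,C^\times .
\end{equation*}
The operator acting on $C^\times$ is positive and has mass $\RR'(1)$. By forgetting, the spins in the two windows are asymptotically independent given $\phi$. So $C^\times$ is the expectation of a product of two functionals $\mathsf m$, whose Gaussian inputs have cross-covariance $\Sigma^\times$.

Let $V$ solve Eq.~\eqref{eq:V} for this $\varrho$. If the cross-covariance were the constant $V$, the expectation would be $\Psi(V)$, by Eq.~\eqref{eq:tanh}. Gaussian interpolation between the two cross-covariances and Eq.~\eqref{eq:m} give
\begin{equation*}
\sup|C^\times-\Psi(V)|\le4|K|^2\sup|\Sigma^\times-V|\le4|K|^2\RR'(1)\sup|C^\times-\Psi(V)| .
\end{equation*}
For small $\alpha$ this forces $\Sigma^\times\equiv V$.

Apply this to each pair among $k$ separated windows. The inputs are jointly Gaussian. Asymptotically they are therefore the constants $z(t_j/t_0)$ plus independent copies of $\phi_F$. Equation~\eqref{eq:tanh} proves (ii).

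\paragraph{Response.}
For bounded $t-s$, (iii) follows from Proposition~\ref{prop:late} and $C_F\ge q$. If $t-s\to\infty$, then $C(t,s)\le q+o(1)$ by (ii). Since no mass of $G$ escapes to infinite lags, $\chi(t,s)\to1=\beta(1-q)$.

\paragraph{Weight on the strongest patterns.}
We have $\lambda(\xi+Gy)=y-\epsilon\sqrt{\lambda/\beta}\,\zeta$. After multiplication by $\lambda^{x/2-1}$, the noise term and $y^F$ vanish as $x\to\infty$, uniformly in $t$. Lemma~\ref{lem:cond} and $\kappa_{n-2}/\kappa_n\to1$ prove (iv).

\paragraph{The clock at small load.}
The variance $v$ does not depend on $\alpha$, while $\kappa_1$, $\Gamma_F$ and $\Sigma_F$ vanish with $\alpha$. In the limit the spin is a two-state chain in the constant field $z$. Its two flip rates, or flip probabilities, add up to $\omega(z)$. Thus $C_F(\tau)-q$ tends to $\E[\sech^2(\beta z)e^{-\omega\tau}]$ for MH, and to $\E[\sech^2(\beta z)(1-\omega)^\tau]$ for SyncMC.

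Also $G_F\le K+K\Gamma_FG_F$, and $G_F$ has a finite $p$th moment. The computation in Step 3 of Lemma~\ref{lem:moment} bounds that moment uniformly in $\alpha$. So the mean of $G_F$ converges as well, which proves (v). \qed

\section{Discussion}
\label{sec:disc}

For the models treated here, the picture proposed in Ref.~\cite{K} is correct, and the time reparametrization that it leaves open is linear. Detailed balance fixes $q$, $v$ and $a$. The remaining dependence on the update rule sits in the step distribution of the backward chain, and the law of large numbers retains only its mean.

The aging is driven by condensation on ever stronger patterns, as in the spherical model~\cite{CD,BDG}. The Ising constraint turns the spherical scaling function $\varrho$ into the nonlinear function defined by Eq.~\eqref{eq:V}. Letting $\alpha\to0$ and then $\beta\to\infty$ gives $C=(2/\pi)\arcsin\varrho$, the form familiar from the Ohta--Jasnow--Kawasaki approximation to coarsening~\cite{OJK}. The replicon parameter of Ref.~\cite{K} is $\beta^2\RR'(1)\,\E\sech^4\beta z\le\beta\RR'(1)<1$. This aging phase is thus not replicon marginal, and it differs from the marginal solutions considered there.

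The theorem does not settle the question for all rotationally invariant ensembles. The SK model and the random orthogonal model do not have a thin edge, and they are expected to have a nonzero fluctuation--dissipation ratio. The restriction $b>2$ cannot be dropped from our formulas, because $\RR'(1)$ diverges at $b=2$. The smallness of $\alpha$ is used in contraction estimates, and we have not determined the largest admissible load. We have also not proved the decay law of the energy, which Ref.~\cite{K} uses to match the two clocks numerically. In Theorem~\ref{thm} that role is played by $Q$.

\appendix

\section{The limit of large systems}
\label{app:limit}

We prove Proposition~\ref{prop:dmft}.

\paragraph{Discrete time.}
We use the following known result~\cite{CMW,Gerbelot}. Consider finitely many steps of an iteration $\bm u^t=X^\top\bm\sigma^t$, $\bm g^t=X\bm y^t$. Suppose that $\bm y^t$ is a coordinatewise Lipschitz function of $\bm u^0,\dots,\bm u^t$, and that $\bm\sigma^t$ is one of $\bm g^0,\dots,\bm g^{t-1}$. Both may depend on i.i.d.\ side variables independent of $X$. Then the empirical laws of the coordinates converge in probability, with second moments, to the laws of
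\begin{equation*}
u^t=\xi^t+\sum_{s<t}\E\Big[\frac{\partial\sigma^t}{\partial\phi^s}\Big]y^s,\qquad
g^t=\phi^t+\alpha\sum_{s\le t}\E\Big[\frac{\partial y^t}{\partial\xi^s}\Big]\sigma^s .
\end{equation*}
Here $\xi$ and $\phi$ are centered Gaussian, with covariances $\E\sigma^t\sigma^s$ and $\alpha\E y^ty^s$.

This extends to updates $\sigma^{t+1}=\operatorname{sgn}(m-U)$, where $m$ is Lipschitz and $U$ is a fresh uniform variable on $[-1,1]$. Replace $\operatorname{sgn}$ by a bounded Lipschitz function that agrees with it outside $[-\delta,\delta]$. With the same variables $U$, the mean square difference of the two iterations vanishes with $\delta$, by induction on $t$. The response coefficients converge too. Indeed, they are the regression coefficients of $\sigma^t$ on $\phi^0,\dots,\phi^{t-1}$, whose covariance is nonsingular because every update has fresh randomness.

For SyncMC take $\bm y=\Lambda\bm u+\sqrt{\Lambda/\beta}\,\bm\zeta$ and $\bm x=X\bm y+c\bm\sigma+\sqrt{c/\beta}\,\bm\zeta'$. This gives Eqs.~\eqref{eq:mode}--\eqref{eq:score}. The response converges because the score formula holds at finite $N$ as well. We get $G\ge0$ by induction on time, since the spin is increasing in $\phi$ as long as $\Gamma\ge0$.

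The same reasoning applies to \emph{frozen} MH, in which the field $J\bm\sigma-\kappa_1\bm\sigma$ is recomputed only at multiples of $\Delta$. It remains to remove the freezing.

\paragraph{A gradient bound.}
With probability tending to one, $\|J\|$ is bounded, $\max_i|J_{ii}-\kappa_1|\to0$, $\max_{i\ne j}|J_{ij}|\to0$, and, uniformly in $j$,
\begin{equation}
\sum_{i\ne j}J_{ij}^2\to\kappa_2>0,\qquad\sum_{i\ne j}J_{ij}^4=O(1/N).
\label{eq:rows}
\end{equation}
Indeed, given $\Lambda$ and row $j$ of $X$, the entries $J_{ij}$ with $i\ne j$ are i.i.d.\ Gaussian. We work on this event.

Write $D_if(\bm\sigma)=f(\bm\sigma^i)-f(\bm\sigma)$, where $\bm\sigma^i$ has spin $i$ reversed, and let $|\cdot|$ be the Euclidean norm. For $r\ge2$, put $W_r(x)=(1+e^{2r\beta x})^{-1/r}$. Then $|W-W_r|\le1/r$, $|W_r'|\le2\beta W_r$, and $|W_r''|\lesssim1+\ell$, where $\ell(x)=r\sech^2(r\beta x)$. Let $\mathsf T^r_t$ and $\mathcal L$ be the semigroup and generator with rates $w_j=W_r(\sigma_jh_j)$.

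We claim that there are $T_0,B>0$, independent of $r$, such that for large $N$
\begin{equation}
\sup|D\mathsf T^r_tf|\le B\sqrt r\,\sup|Df|\qquad(t\le T_0).
\label{eq:grad}
\end{equation}
The proof is a Bakry--\'Emery computation~\cite{BE}, with weights that compensate for the kink of $W$. Below, $B$ denotes changing constants independent of $r$ and $N$.

Put $v_i=D_i\mathsf T^r_{t-s}f$ and $a_{ij}=D_iw_j$. Then
\begin{equation*}
(\partial_s+\mathcal L)v_i^2=\sum_jw_j(D_jv_i)^2-2v_i\sum_ja_{ij}v_j(\bm\sigma^i).
\end{equation*}
We have $v_i(\bm\sigma^i)=-v_i$ and $v_j(\bm\sigma^i)=v_j+D_jv_i$. For $j\ne i$, $a_{ij}^2\le Bw_jJ_{ij}^2$. So the terms containing $D_jv_i$ are absorbed by the first sum, at the cost of $Bv_i^2$. With $\ell_j=\ell(h_j)$, Taylor expansion gives
\begin{equation*}
a_{ij}=-2\sigma_iJ_{ij}\sigma_jW_r'(\sigma_jh_j)+O\big((1+\ell_j)J_{ij}^2\big).
\end{equation*}
The first term defines a matrix of bounded operator norm. By Eq.~\eqref{eq:rows}, for any weights $\omega_i\in[1,3]$,
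\begin{equation}
\sum_i\omega_i(\partial_s+\mathcal L)v_i^2\ge-B|v|^2-\frac{B|v|}{\sqrt N}\sum_j\ell_j|v_j| .
\label{eq:BE}
\end{equation}

Along a trajectory let $O_j(s)=\int_0^s\ell_j$, and take $\omega_j=1+\log(1+O_j)/\log r$. These weights lie in $[1,3]$ for $s\le1$. The last term in Eq.~\eqref{eq:BE} has absolute value at most
\begin{equation*}
\sum_j\dot\omega_jv_j^2+B|v|^2\,\frac{\log r}N\sum_j\ell_j(1+O_j).
\end{equation*}
With $\bar O=N^{-1}\sum_j(O_j+O_j^2)$, the process $e^{Bs}r^{B\bar O}\sum_i\omega_iv_i^2$ is therefore a submartingale. To prove Eq.~\eqref{eq:grad} it suffices to show that $\E r^{B\bar O(T_0)}\le2r$.

Since $|\bm h|^2=O(N)$, the sites with $|h_i|>k$ contribute $O(1/k)$ to $\sum_{i\ne j}J_{ij}^2$, by Eq.~\eqref{eq:rows} and Cauchy--Schwarz. Hence $\sum_{i\ne j}w_iJ_{ij}^2\ge1/B$. Let $\varphi(x)=\log\cosh(r\beta x)/(r\beta^2)$, so that $|\varphi'|\le1$ and $\varphi''=\ell$. Then $\mathcal L\varphi(h_j)\ge\ell_j/B-|\mathcal Lh_j|$, which gives
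\begin{equation*}
O_j(T_0)/B\le|h_j(T_0)-h_j(0)|+\int_0^{T_0}|\mathcal Lh_j|\,ds+|Y_j| .
\end{equation*}
Here $Y_j$ is the martingale part of $\varphi(h_j)$.

We have $|\mathcal L\bm h|^2\le BN$, and the compensator of $|\bm Y|^2$ is at most $BNT_0$. The matrix $(D_i\varphi(h_j))$ has operator norm $O_r(1)$. Therefore $|\bm Y|^2$ minus its compensator has variance $O_r(N)$. With probability $1-O_r(1/N)$, we thus have $|\bm Y|^2\le2BNT_0$ and at most $2NT_0$ flips, so that $\bar O\le B\sqrt{T_0}$. On the complementary event $\bar O\le r+r^2$. A small enough $T_0$ proves the claim.

\paragraph{Comparison with frozen MH.}
Call a sequence of maps $F:\{\pm1\}^N\to\mathbb R^N$ \emph{regular} if its entries and the operator norm of $(D_jF_i)$ are bounded uniformly in $N$ and $\bm\sigma$. Regular maps are closed under coordinatewise products. They include $F_i=\varphi(\sigma_i,h_i)$ for $\varphi\in C_b^2$. They also include the map whose entries all equal $N^{-1}|\Lambda^{x/2}X^\top\bm\sigma|^2$.

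Put $\|F\|_*=\limsup_N\sup_{\bm\sigma}|F|/\sqrt N$. Let $\mathcal A$ be the algebra of $\|\cdot\|_*$-limits of regular maps with uniformly bounded entries. Let $\mathsf T_t$ and $\mathsf T_t^\Delta$ be the transition operators of MH and frozen MH.

For regular $F$ and $t\le T_0$, apply Eq.~\eqref{eq:grad} to each linear combination of the entries of $F$. It shows that $\mathsf T_t^rF$ is regular. Duhamel's formula bounds the effect of a change of rates by the Euclidean norm of that change times the gradient in Eq.~\eqref{eq:grad}. Hence
\begin{equation*}
\|\mathsf T_tF-\mathsf T^r_tF\|_*\lesssim r^{-1/2},\qquad
\|\mathsf T^\Delta_tF-\mathsf T^r_tF\|_*\lesssim r^{-1/2}+\sqrt{r\Delta}.
\end{equation*}
All three operators contract $\|\cdot\|_*$. So $\mathsf T_t$ preserves $\mathcal A$, and $\mathsf T_t^\Delta F\to\mathsf T_tF$ on $\mathcal A$ as $\Delta\to0$ along dyadic grids. By composition this holds for all $t$.

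Apply this to nested products $\mathsf T(F_1\mathsf T(F_2\cdots))$. The finite-dimensional distributions of $(\sigma_i,h_i)$ at a uniformly chosen site converge as $N\to\infty$. Their limit is the limit as $\Delta\to0$ of those of the frozen effective process. The same holds for $Q$.

\paragraph{The limit $\Delta\to0$.}
By Eq.~\eqref{eq:score}, the functions $C$ and $\chi$ of the frozen effective processes are asymptotically equicontinuous. They converge locally uniformly along a subsequence. The same bound gives $\int G(t,ds)e^{-k(t-s)}\le1/2$ for large $k$. So the series for $\Gamma$ and $\Sigma$ converge uniformly on bounded intervals and pass to the limit.

By Eq.~\eqref{eq:couple}, the frozen effective processes converge to the MH process with these limiting kernels. Its field has no atom at zero. Indeed, $\Sigma(t,t)\ge\kappa_2C(t,0)^2>0$, and the law of $(\phi,\sigma)$ is absolutely continuous with respect to the law in which $\sigma$ flips at rate one independently of $\phi$.

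The score now passes to the limit. Replace its integrand by a continuous function of $(\sigma,h)$, evaluated on a fixed fine grid. The $L^2$ error is small, by mean square continuity of the field and the absence of an atom. On each grid interval, replace the compensated count by the indicator of a sign change minus the length of the interval times $W$. The resulting expression depends only on finite-dimensional distributions.

This proves Eq.~\eqref{eq:score} as $\Delta\to0$. Applied at finite $N$, it also proves convergence of the response in Eq.~\eqref{eq:obs}. The bounds on $y$ follow from $\|X\|\le2+o(1)$.

\section{Entropy production at late times}
\label{app:entropy}

We prove Proposition~\ref{prop:late}. Bounding FDT violations by entropy production is an idea of Cugliandolo, Dean and Kurchan~\cite{CDK}; see also Ref.~\cite{LMRRW}.

Pass to a subsequence in $N$ along which the limits above hold almost surely, and fix a realization. Let $D_N(t)$ be the relative entropy of the law of $\bm\sigma(t)$ with respect to the Boltzmann distribution, divided by $N$. It is nonnegative, nonincreasing and bounded. Along a further subsequence it converges at every integer time. Its drop over a window of fixed length then tends to zero when $N\to\infty$ and then $t\to\infty$. It suffices to control the three differences by this drop. Local uniformity follows from equicontinuity.

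\paragraph{Asynchronous MH.}
Let $e_i=\E[\sigma_i\,|\,\sigma_j,\,j\ne i]-\tanh\beta h_i$ at time $s$. The two flip rates of a site add up to at least one, so $-D_N'(s)\ge N^{-1}\sum_i\E e_i^2$. With $\psi_i=\mathsf T_{t-s}\sigma_i$ and $w_i=W(\sigma_ih_i)$, the response density and the correlation satisfy
\begin{equation*}
G_N(t,s)=\frac1N\sum_i\E[\partial_{h_i}w_i\,D_i\psi_i],\qquad
\partial_sC_N(t,s)=-\frac2N\sum_i\E[w_i\sigma_i\psi_i(\bm\sigma^i)].
\end{equation*}
Condition on the spins other than $i$. If $e_i=0$, detailed balance makes the two summands equal to $2\beta j(\psi_+-\psi_-)$ and $2j(\psi_+-\psi_-)$. Here $j$ is the equilibrium flux between the two values of the spin, and $\psi_\pm$ are the two values of $\psi_i$. The summands are bounded, so in general
\begin{equation*}
|G_N-\beta\,\partial_sC_N|\lesssim\frac1N\sum_i\E|e_i|\le\sqrt{-D_N'(s)} .
\end{equation*}
Integrating over $s$ proves the first assertion.

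The same conditioning gives $|\partial_s\,N^{-1}\sum_i\E F_i(\bm\sigma(s))|\lesssim\sqrt{-D_N'(s)}$ for regular $F$. By approximation, the average of any $F\in\mathcal A$ varies by $o(1)$ over late windows of fixed length. Take $F_i=\sigma_i\mathsf T_\tau\sigma_i$ for the second assertion and $F_i=N^{-1}|\Lambda X^\top\bm\sigma|^2$ for the third.

\paragraph{SyncMC.}
Given $\bm x(s)$, compare the law of $\bm\sigma(s)$ with the law of $\bm\sigma(s+1)$, which is a product measure. By the chain rule and data processing, their expected relative entropy is at most $N\delta$, where $\delta=D_N(s)-D_N(s+1)$. Marton's inequality~\cite{Marton} states that a law with relative entropy $D$ from a product measure on $N$ sites can be coupled to it at expected Hamming distance at most $\sqrt{ND/2}$. So the two laws can be coupled with an expected fraction $O(\sqrt\delta)$ of unequal spins.

In the formula $G_N(t,s)=\beta N^{-1}\E\,\bm\sigma(t)\cdot[\bm\sigma(s+1)-\tanh\beta\bm x(s)]$, we may therefore replace $\tanh\beta\bm x(s)$ by $\E[\bm\sigma(s)|\bm x(s)]$, with error $O(\sqrt\delta)$. For $t>s$, the configurations $\bm\sigma(t)$ and $\bm\sigma(s)$ are independent given $\bm x(s)$. Hence
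\begin{equation*}
G_N(t,s)=\beta[C_N(t,s+1)-C_N(t,s)]+O(\sqrt\delta).
\end{equation*}
Summing over $s$ proves the first assertion.

Finally, run SyncMC from the two coupled configurations with the same randomness. An expected fraction $d$ of unequal spins becomes $O(\sqrt d)$ after one step. This proves the other two assertions.

\end{document}
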